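# How Much Can a Value-Based Agent Earn in a Newcomblike Environment?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Newcomblike environment, rewards and transitions respond to the agent's policy. Bell, Linsefors, Oesterheld and Skalse showed that a value-based learner can converge only to a ratifiable policy, and such policies can be very poor. We ask how much a value-based learner can earn if it is not required to converge. In a bandit environment with expected rewards $r(a,\pi)$, the answer is exactly

$$v=\inf_{w>0}\ \max_\pi\ \frac{\sum_a w_a\,\pi(a)\,r(a,\pi)}{\sum_a w_a\,\pi(a)}.$$

No asymptotically greedy $Q$-learner with standard learning rates earns more. Conversely, a single $Q$-learner, whose policy depends only on the time and its current $Q$-values, almost surely earns $v$ in every continuous bandit environment. The number $v$ can lie strictly between the reward of the best ratifiable policy and that of the optimal policy. With several states, the formula becomes a Bellman equation whose solution bounds the agent's returns. We also show that the average reward of an $\epsilon$-Greedy agent using sample means always converges, and that its action frequencies converge generically.

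## 1 Introduction

Consider a system that decides which passengers to ask for a ticket. Passengers know how often it checks. If it checks too rarely they stop paying, and if it checks too often they stop travelling, so the system should randomise. But at any given checking rate, waving a particular passenger through is cheaper than checking them. A learner that assigns values to actions will notice this. If it settles on a policy at all, it settles on never checking.

Bell et al. (2021) introduced *Newcomblike decision processes* (NDPs) to study such situations. They proved that the limit policy of a value-based agent must be *ratifiable*: every action it takes is optimal given that policy. They also showed that agents need not converge, and gave necessary conditions on the limit action frequencies of nearly deterministic agents.

These results do not say how well value-based learning can do. The operator of the ticket system cares about reward, and may be content for the policy to change forever. We therefore ask: *what is the largest long-run reward available to an agent that learns $Q$-values and acts greedily on them?* One might expect the answer to be the reward of the best ratifiable policy, of the best deterministic policy, or of the optimal policy. In general it is none of these.

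**Contributions** In Sect. 2 we extend weak ratifiability to mixtures of policies and give a minimax formula for the best such mixture. In Sect. 3 we show that this formula, inserted into a Bellman equation, limits every asymptotically greedy $Q$-learner with standard learning rates, without assuming that anything converges. In Sect. 4 we construct one agent that reaches the limit in every continuous bandit NDP, with no memory of its experience beyond its $Q$-values. Together these results determine exactly when value-based learning can be optimal in a bandit NDP. In Sect. 5 we compare with $\epsilon$-Greedy agents.

### 1.1 Newcomblike Decision Processes

An NDP has finite sets $S$ of states and $A$ of actions, and a discount factor $\gamma\in[0,1)$. Let $\Pi$ be the set of stochastic policies. If the agent takes action $a$ in state $s$ while following $\pi$, its reward and next state are drawn from a distribution that depends on $(s,a,\pi)$. We write $r(s,a,\pi)$ for the expected reward and $P(s'\mid s,a,\pi)$ for the transition probabilities. Throughout, rewards are bounded and the NDP is *continuous*, meaning that $r$ and $P$ are continuous in $\pi$. The policy that always takes $a$ is $\pi_a$.

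A *bandit NDP* has one state, which we omit from the notation, and $\gamma=0$. There a policy earns $J(\pi)=\sum_a\pi(a)r(a,\pi)$, and we put $J^*=\max_\pi J(\pi)$. A policy is *weakly ratifiable* if $r(a,\pi)$ is the same for all $a$ in its support. This includes all ratifiable policies and all deterministic ones.

### 1.2 Reinforcement Learning Agents

At time $t=1,2,\dots$ the agent is in state $s_t$ and chooses a policy $\pi_t$. This choice may depend on the whole history and on private randomness. It draws $a_t$ from $\pi_t(\cdot\mid s_t)$, and the environment, responding to $\pi_t$, returns $R_t$ and $s_{t+1}$. Writing $M_t(s)=\max_aQ_t(a\mid s)$, the agent updates one entry of its table:

$$Q_{t+1}(a_t\mid s_t)=Q_t(a_t\mid s_t)+\alpha_t\big(R_t+\gamma M_t(s_{t+1})-Q_t(a_t\mid s_t)\big),\qquad \alpha_t\in(0,1].$$

The initial table is arbitrary, and the $Q$-values stay bounded.

Let $D_t=1/\alpha_t-1/\alpha_{t'}$, where $t'$ is the previous time at which the same entry was updated. If there is no such time, let $D_t=1/\alpha_t$. We call the learning rates *standard* if, almost surely,

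$$D_t\ge0,\qquad \sum_{t\le n}\alpha_t=o(n),\qquad \sum_{t\le n}\big(D_t-(1-\gamma)\big)^+=o(n).$$

Let $N$ count the updates of the current entry, including the present one. Then $t^{-\omega}$ and $N^{-\omega}$ are standard for $0<\omega<1$. So is $1/(1+(1-\gamma)(N-1))$, which in a bandit NDP makes the $Q$-values sample means.

Let $g_t=M_t(s_t)-Q_t(a_t\mid s_t)$. The agent is *greedy in the limit* if $g_t\to0$ in probability. It is *greedy on average* if $\sum_{t\le n}g_t=o(n)$ almost surely. Softmax and $\epsilon$-Greedy agents have both properties when the temperature or exploration probability tends to zero.

### 1.3 An Initial Observation

The ticket system can be modelled by an example of Bell et al. (2021, Sect. 2.2), which we call the **Inspection Problem**. The actions are $a_1$ (wave through) and $a_2$ (check), and

$$r(a_2,\pi)=-100\big(\pi(a_1)-\tfrac12\big)^2,\qquad r(a_1,\pi)=r(a_2,\pi)+1.$$

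The optimal policy earns $201/400$. Only the deterministic policies are weakly ratifiable, and they earn $-24$ and $-25$.

Now suppose that an agent mixes uniformly on $48$ steps out of $49$, and plays $\pi_{a_1}$ on the remaining step. Action $a_2$ always yields $0$. Action $a_1$ yields $1$ twenty-four times as often as it yields $-24$, so it also averages $0$. The two $Q$-values therefore become tied. The agent is greedy in the limit and earns $0$, although it takes a strictly dominated action almost half of the time. We will see that $0$ cannot be improved, and that it can be reached without knowing the environment.

## 2 Balanced Mixtures

A *mixture* is a finitely supported probability distribution on $\Pi$. Fix a state $s$ and a function $f(a,\pi)$ that is continuous in $\pi$. In a bandit NDP we take $f=r$.

**Definition 1.** *A mixture $\mu$ is balanced for $f$ at level $U$ if, for every action $a$,*

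$$\mathbb E_{\pi\sim\mu}\big[\pi(a\mid s)\,(f(a,\pi)-U)\big]=0.$$

That is, every action that $\mu$ uses has expected payoff $U$ conditional on being taken. The action serves as evidence about which policy was in force. In a bandit NDP, a single policy is balanced exactly when it is weakly ratifiable. A mixture of deterministic policies is balanced exactly when they all earn the same reward, which is the condition in Theorem 7 of Bell et al.

**Theorem 2.** *There is a largest level at which some mixture is balanced for $f$, and it equals*

$$\operatorname{val}_s f:=\inf_{w\in(0,\infty)^A}\ \max_{\pi\in\Pi}\ \frac{\sum_aw_a\,\pi(a\mid s)f(a,\pi)}{\sum_aw_a\,\pi(a\mid s)}.$$

In a bandit NDP we write $v=\operatorname{val}r$. Equal weights would give $J^*$. The infimum reflects the fact that a greedy agent cannot use the gains of one action to pay for the losses of another.

**Corollary 3.** *In a bandit NDP:*

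1. *$J(\pi)\le v\le J^*$ for every weakly ratifiable $\pi$.*
2. *$v=J^*$ if and only if some mixture of optimal policies is balanced. If the optimal policy is unique, this holds if and only if it is weakly ratifiable.*
3. *$v=J^*$ if $r$ is invariant under a group of permutations that acts transitively on $A$.*

*Proof.* Summing Definition 1 over $a$ shows that the level of a balanced mixture is $\mathbb E_\mu J$. This gives the first two claims. For the third, let $\mu$ be uniform on the orbit of an optimal policy and let $U=J^*$. The expectations in Definition 1 are equal by symmetry and sum to zero. ∎

In the Inspection Problem, a balanced mixture that uses $a_2$ has level at most $0$, and one that does not has level $-24$. With the mixture of Sect. 1.3 this gives $v=0$. So $v$ is strictly below $J^*$ and strictly above the reward of every weakly ratifiable policy.

## 3 A Limit on Value-Based Learning

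The operator $\operatorname{val}_s$ is monotone and commutes with adding constants. By the contraction principle, the equation

$$V^*(s)=\operatorname{val}_s\Big[(a,\pi)\mapsto r(s,a,\pi)+\gamma\sum_{s'}P(s'\mid s,a,\pi)V^*(s')\Big]\tag{1}$$

has a unique solution. In an MDP this is Bellman's optimality equation. In a bandit NDP it says $V^*=v$. Let $G_t=\sum_{k\ge0}\gamma^kR_{t+k}$ be the return that the agent actually obtains from time $t$.

**Theorem 4.** *In any continuous NDP, an agent that has standard learning rates and is greedy on average almost surely satisfies*

$$\frac1n\sum_{t\le n}\big(M_t(s_t)-V^*(s_t)\big)^+\to0\qquad\text{and}\qquad\Big(\frac1n\sum_{t\le n}\big(G_t-V^*(s_t)\big)\Big)^+\to0.$$

*If the agent is instead greedy in the limit, both limits hold in probability.*

In a bandit NDP the second limit says that the long-run average reward is at most $v$. The agent may know the environment completely, and its policies, frequencies and $Q$-values may all oscillate.

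The proof uses the weights $w$ to build a potential. In a bandit NDP, whenever the largest $Q$-value is appreciably above $v$, every greedy policy makes this potential fall in expectation.

The function $V^*$ cannot be lowered.

**Theorem 5.** *Suppose that all transition probabilities are positive. Then some agent with standard learning rates, greedy both on average and in the limit, almost surely has $M_t\to V^*$ and $\frac1n\sum_{t\le n}(G_t-V^*(s_t))\to0$.*

This agent is given the balanced mixtures in advance. We next show that in bandit NDPs no such knowledge is needed.

## 4 Reaching the Limit

A $Q$-table holds one number per action and keeps no record of which policy produced which reward. Nevertheless, it is enough.

**Theorem 6.** *For every finite $A$ there are maps $\Phi_t:\mathbb R^A\to\Pi$ such that the agent with $\pi_t=\Phi_t(Q_t)$ and $\alpha_t=t^{-2/3}$ has the following properties in every continuous bandit NDP, from any initial $Q$-values. It is greedy on average, it takes every action infinitely often, and almost surely*

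$$\frac1n\sum_{t\le n}R_t\to v.$$

*If the epochs defined below start at uniformly random times, the agent is also greedy in the limit.*

By Theorem 4, this one agent is asymptotically as good as any greedy $Q$-learner with standard learning rates in every continuous bandit NDP. Corollary 3 says when it matches the optimal policy. For instance, it does so in the versions of Newcomb's Problem, Death in Damascus and the Repellor Problem studied by Bell et al.

### 4.1 The Agent

A *plan* $c$ consists of a nonempty action set $C\subseteq A$ and a finite nonempty list of pairs $(\sigma_i,u_i)$. Each $\sigma_i$ is a rational policy supported in $C$, and $u_i\in\mathbb Q^C$. For $w\in[0,\infty)^C$, let $c(w)=\sigma_i$ for the first $i$ that maximises $w\cdot u_i$. Enumerate all plans as $c_0,c_1,\dots$.

Time is divided into *epochs* $j=2,3,\dots$. Epoch $j$ starts at an integer time $t_j\in[2^j,3\cdot2^{j-1}]$, fixed in advance. Before $t_2$ the agent takes the first action of maximal $Q$-value. In epoch $j$ put

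$$\eta=j^{-4},\qquad \varphi(d)=\log\big(1+(d^+/\eta)^2\big).$$

To *run $c$ with target $z$* is to play $c(w_t)$, where $w_t(a)=\varphi'(z-Q_t(a))$ for $a\in C$. There are two kinds of step.

**Sieve steps.** Let $k=\lfloor M_t/\eta\rfloor$ and $c=c_{k\bmod j}$. If $Q_t(a)\ge k\eta$ for every $a$ in the action set of $c$, run $c$ with target $(k+\frac12)\eta$. Otherwise play $\pi_a$ for the first action $a$ of maximal $Q$-value.

**Trial steps.** Each epoch opens with a *sweep* of rounds $\ell=j^4,j^4-1,\dots,-j^4$. Each round lasts $\lceil2^{5j/6}\rceil$ steps, and round $\ell$ has *aspiration* $\lambda_\ell=2j\eta\ell$. Whenever $M_t<\lambda_\ell$ in round $\ell$, the agent makes a trial step: it runs $c_{\lfloor\ell/j\rfloor\bmod j}$ with target $z_\ell=\lambda_\ell-\eta$.

Every step that is not a trial step is a sieve step. A sweep is cut short if its epoch ends, which happens for only finitely many $j$.

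### 4.2 Why It Works

A sieve step is exactly greedy for the $Q$-values rounded down to multiples of $\eta$. Its only special feature is how it breaks ties: each band of width $\eta$ uses its own plan. If that plan cannot sustain the band's level of reward, the $Q$-values may sink through. If it can, they are caught. Every plan recurs in closely spaced bands, so $Q$-values that start high are caught near $v$. The position of the $Q$-values thus records which plan works.

The sweep lifts the $Q$-values high enough to be caught. Its aspiration falls slowly, and once the sieve holds the $Q$-values above the aspiration, no later trial disturbs them. The difficulty is that a marginal plan might hold them while a good plan is on trial and release them afterwards. The logarithmic shape of $\varphi$ lets us find a round in which trial steps do almost no damage, which resolves this.

## 5 Comparison with $\epsilon$-Greedy Agents

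An $\epsilon$-Greedy agent never mixes appreciably, so it cannot use the mixture of Sect. 1.3. Its long-run reward is nonetheless well defined. Let $d_a=r(a,\pi_a)$.

**Theorem 7.** *In a continuous bandit NDP, let the $Q$-values be sample means. Let $\pi_t$ give probability at least $1-\epsilon_t$ to one maximiser of $Q_t$, where $\epsilon_t\to0$. Almost surely, the average reward converges to some $d^*\in\{d_a:a\in A\}$, and every action with $d_a\ne d^*$ has limit frequency zero. In particular, if the $d_a$ are distinct, the action frequencies converge almost surely.*

Bell et al. (2021, Sect. 4.2) conjecture that the frequencies do not converge in Loss-Averse Rock-Paper-Scissors, where all $d_a$ equal $0$. Theorem 7 shows that, with vanishing exploration, any such failure requires an exact tie and does not affect convergence of the reward. In the Inspection Problem, an $\epsilon$-Greedy agent earns at most $-24$.

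## 6 Related Work

### 6.1 Learning in games

Ties between $Q$-values are known to sustain behaviour that is not an equilibrium. Wunder et al. (2010) and Banchio and Mantegazza (2022) study this for $\epsilon$-Greedy learners in the Prisoner's Dilemma, and the latter call it spontaneous coupling. Those papers analyse the dynamics of given learners. We find the best outcome over all greedy learners in an NDP, and one learner that always reaches it.

Several of our tools are borrowed. Comparing actions by their conditional payoffs is the idea behind Spohn's (2003) dependency equilibria. Theorem 2 is a variant of von Neumann's (1945) minimax theorem for ratios, and equation (1) follows the pattern of Shapley (1953). Choosing a policy from the gradient of a potential comes from approachability (Blackwell, 1956; Hart and Mas-Colell, 2001). Experimenting only when below an aspiration level appears in Karandikar et al. (1998).

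### 6.2 Learning and Newcomblike problems

The closest work is Bell et al. (2021), whose conditions on limit behaviour assume that the policy or the frequencies converge. In performative reinforcement learning, the counterpart of ratifiability is called stability (Mandal et al., 2023). Mandal (2026) studies stable mixtures of policies, which evaluate a deviation against all the deployed environments without conditioning on the action taken. In the Inspection Problem the only stable mixture always plays $a_1$ and earns $-24$, so balanced mixtures can do much better.

Other methods evaluate whole policies (Chen and Huang, 2025; Aryal et al., 2026). They are not required to be greedy for action values, so Theorem 4 does not restrict them. In bandit NDPs, $J^*-v$ measures exactly what that requirement costs.

## 7 Discussion and Further Work

Ratifiability limits the value-based agents that converge. The limit on value-based agents in general is $v$. In the Inspection Problem, most of the loss suffered by convergent agents can be removed by changing only the rule for choosing actions. The remainder cannot be removed by any asymptotically greedy rule.

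Our results are asymptotic. The agent of Sect. 4 enumerates plans and is far too slow for practical use, so rates for smooth environments would be of interest. With several states, our matching agent knows the environment, chooses its policy after seeing the state, and need be greedy only in the state it occupies. We do not know whether Theorem 6 extends to that setting. Finally, as in Bell et al., the environment responds to the current policy. A predictor that reacts with a delay would see only part of the agent's alternation, and it would be interesting to know how the limit then changes.

## References

- M. Aryal et al. (2026). Infra-Bayesian reinforcement learning agents outperform classical RL for worst-case robustness. arXiv:2605.23146.
- M. Banchio and G. Mantegazza (2022). Artificial intelligence and spontaneous collusion. arXiv:2202.05946.
- J. Bell, L. Linsefors, C. Oesterheld and J. Skalse (2021). Reinforcement learning in Newcomblike environments. *NeurIPS*.
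- D. Blackwell (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6.
- Z. Chen and H. Huang (2025). Achieve performatively optimal policy for performative reinforcement learning. arXiv:2510.04430.
- S. Hart and A. Mas-Colell (2001). A general class of adaptive strategies. *Journal of Economic Theory* 98.
- R. Karandikar, D. Mookherjee, D. Ray and F. Vega-Redondo (1998). Evolving aspirations and cooperation. *Journal of Economic Theory* 80.
- D. Mandal (2026). Local and global stability in performative reinforcement learning. arXiv:2609.06467.
- D. Mandal, S. Triantafyllou and G. Radanovic (2023). Performative reinforcement learning. *ICML*.
- L. Shapley (1953). Stochastic games. *PNAS* 39.
- W. Spohn (2003). Dependency equilibria and the causal structure of decision and game situations. *Homo Oeconomicus* 20.
- J. von Neumann (1945). A model of general economic equilibrium. *Review of Economic Studies* 13.
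- C. Watkins and P. Dayan (1992). Q-learning. *Machine Learning* 8.
- M. Wunder, M. Littman and M. Babes (2010). Classes of multiagent Q-learning dynamics with ε-greedy exploration. *ICML*.

## A Proof of Theorem 2

Suppose $\mu$ is balanced at level $U$. For any $w>0$, the quantity $\sum_aw_a\pi(a\mid s)(f(a,\pi)-U)$ has mean zero under $\mu$, so it is nonnegative for some $\pi$. Hence $U\le\operatorname{val}_sf$.

Now let $U=\operatorname{val}_sf$ and $h(\pi)=\big(\pi(a\mid s)(f(a,\pi)-U)\big)_{a\in A}$. The convex hull $K$ of $h(\Pi)$ is compact. Suppose it misses the nonnegative orthant. Strict separation then gives $w\ge0$ with $\max_{x\in K}w\cdot x<0$, and a small perturbation makes $w>0$. For this $w$, the maximum in the definition of $\operatorname{val}_sf$ is below $U$, a contradiction. So some mixture $\mu$ has $x:=\mathbb E_\mu h\ge0$.

At $\pi_a$ the ratio equals $f(a,\pi_a)$ for every $w$, so $f(a,\pi_a)\le U$. If equality holds for some $a$, the point mass at $\pi_a$ is balanced at level $U$. Otherwise, add mass $x_a/(U-f(a,\pi_a))$ at $\pi_a$ to $\mu$ for each $a$, and normalise. Only coordinate $a$ of $h(\pi_a)$ is nonzero, so the resulting mixture has $\mathbb E h=0$. ∎

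## B Proof of Theorem 4

We let $n\to\infty$ along a sequence on which $\frac1n\sum_{t\le n}g_t\to0$ almost surely, and prove both limits almost surely along it. For an agent that is greedy on average, this is the whole sequence. For an agent that is greedy in the limit, these averages tend to zero in $L^1$. Every subsequence then has a further subsequence of the required kind, which gives convergence in probability.

Fix $c>0$ and put $V=V^*+c$. Substituting $V$ in the right-hand side of (1) gives $V^*(s)+\gamma c<V(s)$. So there are weights, which we scale to satisfy $1\le w(s,a)\le W$, such that for all $s$ and $\pi$,

$$\sum_aw(s,a)\,\pi(a\mid s)\Big(r(s,a,\pi)+\gamma\sum_{s'}P(s'\mid s,a,\pi)V(s')-V(s)\Big)\le0.\tag{2}$$

Define the bounded quantities

$$\delta_t=R_t+\gamma V(s_{t+1})-V(s_t),\qquad x_t=Q_t(a_t\mid s_t)-V(s_t),$$

$$e_t=M_t(s_t)-V(s_t)=x_t+g_t,\qquad y_t=e_t^+.$$

Since $M_{t+1}-M_t=O(\alpha_t)$, the update at time $t$ changes its entry by $\alpha_t(\delta_t+\gamma e_{t+1}-x_t)+O(\alpha_t^2)$.

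**An identity.** Let $F$ have a locally Lipschitz derivative. Put

$$Z_n(F)=\sum_{s,a}\frac{F\big(Q_{n+1}(a\mid s)-V(s)\big)}{\alpha_{\tau(s,a)}},$$

where $\tau(s,a)$ is the last time up to $n$ at which the entry was updated. Entries not yet updated are omitted. By Taylor's theorem,

$$Z_t(F)-Z_{t-1}(F)=F'(x_t)(\delta_t+\gamma e_{t+1}-x_t)+D_tF(x_t)+O(\alpha_t).$$

Sum over $t$. Replacing $D_t$ by $\bar D_t=\min(D_t,1-\gamma)$ costs $o(n)$, because the learning rates are standard. Then replacing $x_t$ by $e_t$ costs $O(\sum_{t\le n} g_t)=o(n)$. Thus

$$Z_n(F)=\sum_{t\le n}\Big[F'(e_t)(\delta_t+\gamma e_{t+1}-e_t)+\bar D_tF(e_t)\Big]+o(n).\tag{3}$$

The same identity holds with a factor $w(s,a)$ in each term on the left and $w(s_t,a_t)$ in each term on the right. Write $Z_n^w$ for the weighted left-hand side.

**The $Q$-values.** Take $F(x)=(x^+)^p$, with $p\ge2$ so large that

$$\theta:=p(1-\sqrt\gamma)-1-Wp\gamma^{p/2}>0.$$

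By (2), $w(s_t,a_t)\delta_t$ has nonpositive mean given the history and $\pi_t$. The strong law for bounded martingale differences gives $\sum_{t\le n}w(s_t,a_t)y_t^{p-1}\delta_t\le o(n)$. Considering the cases $\sqrt\gamma\,y_{t+1}\le y_t$ and $\sqrt\gamma\,y_{t+1}>y_t$ shows that

$$\gamma y_t^{p-1}y_{t+1}\le\sqrt\gamma\,y_t^p+\gamma^{p/2}y_{t+1}^p.$$

The weighted form of (3) therefore yields

$$Z_n^w(F)+\theta\sum_{t\le n}y_t^p\le o(n).$$

Both terms on the left are nonnegative, so both are $o(n)$. By Jensen's inequality, $\sum_{t\le n}y_t=o(n)$.

**The returns.** For every $\xi>0$ we have $x\le\xi+\xi^{1-p}(x^+)^p$. Also $\sum_{s,a}1/\alpha_{\tau(s,a)}=\sum_{t\le n}D_t\le n+o(n)$. Hence $Z_n(\mathrm{id})\le\xi n+o(n)$, and since $\xi$ is arbitrary, $Z_n(\mathrm{id})\le o(n)$. Applying (3) to the identity function gives

$$\sum_{t\le n}\delta_t=Z_n(\mathrm{id})+\sum_{t\le n}(1-\gamma-\bar D_t)e_t+o(n)\le\sum_{t\le n}y_t+o(n)=o(n).$$

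Finally, $G_t-V(s_t)=\sum_{k\ge0}\gamma^k\delta_{t+k}$, so

$$\sum_{t\le n}\big(G_t-V(s_t)\big)=\frac1{1-\gamma}\sum_{t\le n}\delta_t+O(1)\le o(n).$$

Both claims thus hold with $V^*+c$ in place of $V^*$. Let $c\to0$ along a countable sequence. ∎

## C Proof of Theorem 5

For each $s$, let $\mu_s$ be balanced at level $V^*(s)$ for the function in (1). In state $s$ the agent draws $\pi_t$ from $\mu_s$, with one exception. If $\mu_s$ leaves some actions unused in $s$, then with probability $t^{-1/2}$ the agent explores by playing $\pi_a$ for a uniformly chosen unused $a$. Its learning rate is $N^{-2/3}$.

Given the past and $(s_t,a_t)$, but not $\pi_t$, the law of $(R_t,s_{t+1})$ depends only on $(s_t,a_t)$. So the agent is performing $Q$-learning in a fixed MDP. In this MDP, $\mathbb E[R_t+\gamma V^*(s_{t+1})\mid s_t=s,a_t=a]$ equals $V^*(s)$ for used actions, by balance. It is at most $V^*(s)$ for unused actions, because $f(a,\pi_a)\le\operatorname{val}_sf$. Hence $V^*$ is the optimal value function of the MDP, and all used actions are optimal in it.

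The transition probabilities are bounded below by compactness, so every entry is updated infinitely often by the conditional Borel–Cantelli lemma. In a finite discounted MDP with bounded rewards, $Q$-learning converges almost surely to the optimal action values if each entry's learning rates have infinite sum and finite sum of squares (Watkins and Dayan, 1992). Thus $M_t\to V^*$, and $g_t\to0$ along the non-exploratory steps. Exploration has vanishing probability and frequency, so the agent is greedy in both senses.

On non-exploratory steps, $R_t+\gamma V^*(s_{t+1})-V^*(s_t)$ has conditional mean zero. Its sum over $t\le n$ is therefore $o(n)$. The claim about $G_t$ follows as at the end of Appendix B. ∎

## D Proof of Theorem 6

Choose $B$ such that all rewards and initial $Q$-values lie in $[-B/2,B/2]$. Then all $Q$-values lie there too, and a step changes one of them by at most $B\alpha_t$. Epoch $j$ lies in $[2^j,3\cdot2^j)$ and has at least $2^{j-1}$ steps. Its sweep has $O(j^42^{5j/6})$ steps.

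Sweeps therefore occupy a set of times of density zero. Outside them $g_t<\eta$, so the agent is greedy on average. If each $t_j$ is uniform on its range, a given time lies in sweep $j$ with probability $O(j^42^{-j/6})$, and only two values of $j$ are possible. The agent is then also greedy in the limit. The rest of the proof holds for any fixed $(t_j)$.

For large $j$, the first $2j^2$ rounds have aspiration above $B$. They consist of trial steps and use each of $c_0,\dots,c_{j-1}$. These include a plan with action set $\{a\}$ for every $a$, so every action is taken infinitely often.

By Theorem 4 it remains to bound the reward from below. For nonempty $E\subseteq A$, let $v_E$ be the value $v$ of the NDP restricted to actions in $E$ and policies supported in $E$. Theorem 2 gives $v_E\le v$. Fix $U_0<U<v$ such that $v_E<U_0$ whenever $v_E<v$. We may take $U$ arbitrarily close to $v$. In Steps 1–5, asymptotic notation refers to $j\to\infty$, with constants that may depend on the NDP, $B$, $U_0$ and $U$. Vectors indexed by a subset of $A$ are extended by zero.

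**Step 1: Good plans.** If $v_E=v$, there are $\kappa>0$ and a plan $c$ with action set $C\subseteq E$ such that

$$w\cdot h(c(w))\ge\kappa\|w\|_1\quad\text{for all }w\in[0,\infty)^C,\tag{4}$$

where $h(\sigma)=\big(\sigma(a)(r(a,\sigma)-U)\big)_{a\in C}$.

To see this, take a mixture $\mu$ of policies supported in $E$ that is balanced at level $v$, and let $C$ be the set of actions it uses. Coordinate $a$ of $\mathbb E_\mu h$ is $(v-U)\mathbb E_\mu\sigma(a)$, so all coordinates are at least $4\kappa$ for some $\kappa>0$. For each $w$, some policy in the mixture therefore has $w\cdot h\ge4\kappa\|w\|_1$. By continuity, we can replace these policies by rational policies $\sigma_i$ supported in $C$, changing $h$ by at most $\kappa$ in each coordinate. Choose rational $u_i$ within $\kappa$ of $h(\sigma_i)$ in each coordinate. Then $\max_iw\cdot u_i\ge2\kappa\|w\|_1$, and (4) follows.

Fix one such plan for each $E$ with $v_E=v$, with a common $\kappa$. We call these finitely many plans *good*. For large $j$ they are all among $c_0,\dots,c_{j-1}$.

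If instead $v_E<v$, then $v_E<U_0$. So there are weights $w^E_a\ge1$, for $a\in E$, such that

$$\sum_{a\in E}w_a^E\,\pi(a)\big(r(a,\pi)-U_0\big)\le0\quad\text{for all }\pi\text{ supported in }E.\tag{5}$$

**Step 2: Noise and potentials.** Write $Q_{t+1}-Q_t=\alpha_tH_t+\xi_t$, where

$$H_t(a)=\pi_t(a)\big(r(a,\pi_t)-Q_t(a)\big).$$

The $\xi_t$ are martingale differences with $\|\xi_t\|_1\le2B\alpha_t$. Over epoch $j$ we have $\sum\alpha_t^2=O(2^{-j/3})$. Let $y_t$ be vectors that are determined before $a_t$ is drawn and satisfy $\|y_t\|_\infty=O(j^4)$. By Doob's maximal inequality, the partial sums of $y_t\cdot\xi_t$ over the epoch exceed $2^{-j/12}$ in absolute value with probability $O(j^82^{-j/6})$.

Note that $0\le\varphi'\le1/\eta=j^4$. We apply the bound to the following $O(j^4)$ processes:

- the constant vectors $w^E$;
- for each good plan $c$ and each $z\in[U-1,U]\cap\frac\eta2\mathbb Z$, the process that equals $w_t$ when the agent runs $c$ with target $z$, and is zero otherwise.

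By the Borel–Cantelli lemma, almost surely, for all large $j$, all these sums are at most $2\cdot2^{-j/12}$ in absolute value over every subinterval of epoch $j$. From now on we consider such an epoch and argue deterministically.

Put $\Psi_{C,z}(Q)=\sum_{a\in C}\varphi(z-Q(a))$. Let $c$ be a good plan with action set $C$, and let $z$ be one of the targets above. Consider an interval of the epoch in which every step either runs $c$ with target $z$ or leaves $\Psi_{C,z}$ unchanged. The change in $\Psi_{C,z}$ over this interval satisfies

$$\Delta\Psi_{C,z}\le-\kappa\sum_{t}\alpha_t\|w_t\|_1+O(2^{-j/12}),\tag{6}$$

where the sum is over the steps that run $c$ with target $z$.

Indeed, $\varphi'$ is $(2/\eta^2)$-Lipschitz. Each such step therefore changes $\Psi_{C,z}$ by $-w_t\cdot(Q_{t+1}-Q_t)$, up to remainders that total $O(j^82^{-j/3})$ over the epoch. Moreover, $w_t(a)>0$ only if $Q_t(a)<z\le U$. So $w_t\cdot H_t\ge\kappa\|w_t\|_1$ by (4), and the noise bound gives (6).

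We also use the following property of the sieve. Its second part holds because $B\alpha_t<\eta/2$ for large $j$.

> **(S)** Let $\lambda$ be a multiple of $\eta$. A sieve step with $M_t\ge\lambda$ uses a policy supported on actions with $Q_t(a)\ge\lambda$. If $z\le\lambda-\eta/2$, it changes none of the numbers $\varphi(z-Q(a))$.

**Step 3: A quiet round.** Let $c^*$ be a good plan, with action set $C^*$. The sweep uses each plan for a block of $j$ consecutive rounds, and returns to it each time the aspiration has fallen by $2/j$. So there is a block that uses $c^*$ and whose aspirations all lie in $[U-4/j,U]$.

For a round $\ell$ of this block, let $X_\ell$ be the sum of $\alpha_t\|w_t\|_1$ over its trial steps. By (S), inequality (6) applies to $\Psi_{C^*,z_\ell}$ over the whole round. Lowering the target between rounds does not increase the potential. The potential is nonnegative and $O(\log j)$. Summing over the $j$ rounds gives $\kappa\sum_\ell X_\ell=O(\log j)$.

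Hence some round has $X_\ell=O(\log j/j)=o(1)$. Fix this round, and write $\lambda=\lambda_\ell$ and $z=\lambda-\eta$.

For every action $a$, the total variation of $\varphi(z-Q_t(a))$ during the round is at most $BX_\ell+o(1)=o(1)$. This is because sieve steps contribute nothing, while a trial step updates only an action in $C^*$ and contributes at most $B\alpha_t\|w_t\|_1$ plus its Taylor remainder.

Let $E$ be the set of actions with $Q(a)>z-\eta$ at the end of the round. Since $\varphi(\eta/2)=\log\frac54$ and $\varphi(\eta)=\log2$, for large $j$ we have

$$Q_t(a)\ge z-\eta/2\text{ at some time in the round}\quad\Longrightarrow\quad a\in E.\tag{7}$$

**Step 4: $E$ contains the action set of a good plan.** This is clear if $C^*\subseteq E$. Otherwise take $a\in C^*\setminus E$. By (7), throughout the round $d=z-Q_t(a)$ lies in $(\eta/2,B]$, and so

$$\varphi'(d)=\frac{2d}{\eta^2+d^2}\ge\frac2{5d}\ge\frac2{5B}.$$

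The sum of $\alpha_t$ over the round's trial steps is therefore at most $5BX_\ell/2=o(1)$. The sum over all its steps is at least $2^{5j/6}(3\cdot2^j)^{-2/3}$, which tends to infinity. So the sum over its sieve steps also tends to infinity.

By (S) and (7), every sieve step of the round uses a policy supported on actions of $E$ with $Q_t(a)\ge\lambda$. In particular, $E$ is nonempty. Suppose that $v_E<v$. Then (5) gives, at each of these steps,

$$w^E\cdot H_t\le-(\lambda-U_0)\le-(U-U_0)/2.$$

The drift from trial steps and the noise together change $w^E\cdot Q$ by $o(1)$. So $w^E\cdot Q$ falls during the round by an amount that tends to infinity with $j$. This is impossible for large $j$, because $Q$ is bounded and there are only finitely many vectors $w^E$. Hence $v_E=v$, and Step 1 supplies the plan.

**Step 5: The sieve holds.** Let $c$ be a good plan with action set $C\subseteq E$. At the end of the quiet round, $Q(a)>\lambda-2\eta$ for all $a\in C$. All later aspirations in the epoch are at most $\lambda-2j\eta$. There are $2j-2\ge j$ consecutive integers $k$ with

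$$\lambda-2j\eta\le k\eta\le\lambda-3\eta,$$

so one of them has $c_{k\bmod j}=c$. Let $z'=(k+\frac12)\eta$. Then $\Psi_{C,z'}=0$ at the end of the round.

As long as $\Psi_{C,z'}<\log\frac54$, every action in $C$ has $Q_t(a)>k\eta$. Then $M_t>k\eta$, so the step is a sieve step. If $M_t<(k+1)\eta$, it runs $c$ with target $z'$. Otherwise it leaves $\Psi_{C,z'}$ unchanged, by (S). Thus (6) applies up to and including the first step at which the potential would reach $\log\frac54$. But (6) bounds the potential by $O(2^{-j/12})$, so there is no such step.

It follows that $Q_t(a_t)\ge k\eta\ge U-5/j$ at every step of epoch $j$ after the sweep.

**Step 6: From values to rewards.** Sweeps have density zero, so almost surely $\liminf_n\frac1n\sum_{t\le n}Q_t(a_t)\ge U$. By the update rule and summation by parts,

$$\sum_{t\le n}\big(R_t-Q_t(a_t)\big)=\sum_{t\le n}t^{2/3}\sum_a\big(Q_{t+1}(a)-Q_t(a)\big)=O(n^{2/3}).$$

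The lower limit of the average reward is therefore at least $U$. Let $U\uparrow v$ along a countable sequence. ∎

## E Proof of Theorem 7

Let $b_t$ be the maximiser favoured by $\pi_t$. Let $N_n(a)$ count the plays of $a$ up to time $n$, and extend this notation to sets of actions. Almost surely, only $o(n)$ of the first $n$ steps have $a_t\ne b_t$. Along the other steps, $r(a_t,\pi_t)-d_{a_t}\to0$ by continuity. The martingale strong law then gives, almost surely,

$$N_n(a)\,|Q_{n+1}(a)-d_a|=o(n)\quad\text{for all }a.\tag{8}$$

Fix such a sample path. Let $d^*$ be the largest $d_a$ among actions with $\limsup_nN_n(a)/n>0$. Put $A_+=\{a:d_a\ge d^*\}$ and $A_-=A\setminus A_+$. It suffices to show that $N_n(A_-)=o(n)$. Actions with $d_a>d^*$ have frequency zero by definition, and (8) then gives convergence of the average reward to $d^*$.

Assume that $A_-$ is nonempty. Let $\Delta=d^*-\max_{b\in A_-}d_b$ and $K=|A|(2/\Delta+2)$. Choose $\rho>0$ such that $N_n(A_+)\ge2\rho n$ infinitely often. Take any $\theta>0$ with $K\theta\le\rho$ and $\theta|A|/\rho\le\Delta/2$. Choose $n_0\ge1/\theta$ with $N_{n_0}(A_+)\ge2\rho n_0$, so large that for all $n\ge n_0$ both the left-hand side of (8) and the number of steps $t\le n$ with $a_t\ne b_t$ are at most $\theta n$.

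We prove by induction on $n\ge n_0$ that

$$N_n(A_-)\le N_{n_0}(A_-)+K\theta n.\tag{9}$$

Suppose that (9) holds at all $m\in[n_0,n)$. At each such $m$,

$$N_m(A_+)\ge m-(1-2\rho)n_0-K\theta m\ge\rho m.$$

So some $a\in A_+$ has $N_m(a)\ge\rho m/|A|$, and hence $Q_{m+1}(a)\ge d^*-\Delta/2$. If $b_{m+1}=b\in A_-$, then $Q_{m+1}(b)\ge d_b+\Delta/2$, which forces $N_m(b)\le2\theta m/\Delta$. Considering the last such $m$, if there is one, we obtain

$$N_n(b)\le\max\{N_{n_0}(b),\ 2\theta n/\Delta+1\}+\theta n.$$

Summing over $b\in A_-$ proves (9). Hence $\limsup_nN_n(A_-)/n\le K\theta$, and $\theta$ can be taken arbitrarily small. ∎
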